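\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Existence and Uniqueness for the HJB Equation\\
of Carbon Emission Control With Allowances Purchasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Dong, Huang and Liang modelled a firm that abates emissions and buys
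allowances by a two-dimensional Hamilton--Jacobi--Bellman (HJB) variational
inequality. We give a short proof of their existence and uniqueness theorem under
their assumptions: the coefficients are positive constants, and the growth rate
of the allowance price exceeds the discount rate. The marginal cost is found
directly from one integral equation, without penalization, and one weighted $L^1$
estimate gives all the comparisons needed for it. The resulting solution of the
HJB equation is classical. It is unique among nonnegative solutions that are
nondecreasing in the emission surplus and satisfy the original growth bound for
uniqueness. Two clauses of the original statements cannot hold as printed, and we
prove them in corrected form.
\end{abstract}

\section{Introduction}

Under a cap-and-trade scheme, a firm whose emissions exceed its quota must either
abate or buy allowances. Emissions and prices are both random, so the choice is a
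problem of stochastic control. Rubin \cite{Rubin} studies the banking of
allowances over time, and Carmona et al.\ \cite{CFH} derive the allowance price
from a control problem. Carmona and Delarue \cite{CD} relate equations arising in
emission markets to scalar conservation laws. Models of a single firm are
surveyed in \cite{CDHL}.

If purchases are allowed at every instant, the control is singular and the HJB
equation carries a gradient constraint. Soner and Shreve \cite{SS} and Dai and Yi
\cite{DY} treat equations of this kind through an obstacle problem for the
constrained derivative. Chen and Qian \cite{CQ} use this reduction for concave
solutions of a class of elliptic problems. Where one constraint binds, they show
that the free boundary is Lipschitz and deduce that the solution is classical.

The closest work is that of Chen et al.\ \cite{CDHL}, who introduce the model
considered here. Their main result is existence and uniqueness for the HJB
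equation and for the obstacle problem of its derivative. They smooth the initial
value, solve a penalized equation, prove monotonicity in the penalty parameter,
and pass to the limit in the solutions and in their level surfaces. They recover
the initial condition by a Feynman--Kac argument with a stopping time. Their
comparison principle is proved by a pointwise argument followed by mollification.

We keep their change of variables and their obstacle problem, and replace these
steps by two observations. First, the obstacle problem is a viscous conservation
law whose source switches off at the obstacle. Its Duhamel formula is solved by
one application of Kakutani's theorem. The same formula gives the initial
condition and, after integration, the gradient bounds. Second, the conservation
form yields a short comparison principle that needs no monotonicity hypothesis.

Theorems \ref{thm:v}, \ref{thm:u}, \ref{thm:uv} and \ref{thm:uu} below correspond
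to Theorems 3.9, 3.10, 4.2 and 4.3 of \cite{CDHL}, and no result of \cite{CDHL}
is used. Two clauses there are false as printed: a bound on
$\partial\Phi/\partial s$ that is uniform in $x$, and strict monotonicity of the
derivative in the whole domain. Remark \ref{rem:corr} explains the corrections.
We also prove continuity of the time derivative and of all second space
derivatives across the free boundary. This is part of the statement in
\cite{CDHL}, but is not argued there. Lemma \ref{lem:h} is needed only for this
point.

The individual devices are classical. Treating an obstacle problem as an equation
with a set-valued nonlinearity goes back to Chang \cite{Chang}. The $L^1$
argument is that of Kru\v zkov \cite{Kruzkov} and Kato \cite{Kato}. Lemma
\ref{lem:h} is a finite-difference form of the local comparison used by Alt
\cite{Alt} and Caffarelli \cite{Caf}, and the passage from the free boundary to a
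classical solution is as in \cite{SS,CQ}. Mixing with a strict subsolution, as in
Theorem \ref{thm:uu}, is standard for viscosity solutions \cite{IL}.

Section \ref{sec:pre} contains the equation and the comparison principle.
Existence is proved in Section \ref{sec:ex} and uniqueness in Section
\ref{sec:un}.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}
In the model of \cite{CDHL}, the allowance price $S$ and the emission surplus $X$
obey
\[
dS_\theta=S_\theta(\mu\,d\theta+\sigma\,dW_\theta),\qquad
dX_\theta=-a_\theta\,d\theta-db_\theta+\nu\,dZ_\theta,
\]
with independent Brownian motions $W$ and $Z$. The firm chooses an abatement rate
$a\ge0$ and nondecreasing cumulative purchases $b$. It pays
$\frac m2a_\theta^2\,d\theta+S_\theta\,db_\theta$ until time $T$ and $X_T^+S_T$
at time $T$, and discounts at rate $r$. As in \cite{CDHL}, we assume throughout
that $\mu,\sigma,\nu,m,r,T$ are positive constants and that
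\[
\lambda:=\mu-r>0 .
\]

\noindent\textbf{Notation.}
Let $Q=\R^2\times(0,T]$, $Q_\infty=\R^2\times(0,\infty)$ and
$\cW(D)=\bigcap_{1<p<\infty}W^{2,1}_{p,loc}(D)$. The symbol $\nabla$ is the
gradient in $(x,y)$. We construct functions on $Q_\infty$ and state estimates on
$Q$. The horizon $T$ is arbitrary, and constants $C$ may depend on it and on the
coefficients.

\subsection{HJB Variational Inequality}
The HJB equation for $\Phi(x,s,\theta)$, where $x\in\R$, $s>0$ and
$0\le\theta<T$, is
\begin{equation}\label{eq:Phi}
\begin{cases}
\max\big\{-\Phi_\theta-\frac{\sigma^2}2s^2\Phi_{ss}-\mu s\Phi_s+r\Phi
-\frac{\nu^2}2\Phi_{xx}+\frac1{2m}\Phi_x^2,\ \Phi_x-s\big\}=0,\\
\Phi(x,s,T)=x^+s .
\end{cases}
\end{equation}
Put $k=e^y/m$, $\gamma=\mu+\sigma^2/2$, and
\begin{gather*}
\cH=\partial_t-\tfrac{\nu^2}2\partial_{xx}-\tfrac{\sigma^2}2\partial_{yy}
-\gamma\partial_y,\qquad \cL=\cH-\lambda,\\
\cA[u]=\cL u+\tfrac k2u_x^2,\qquad \cB[v]=\cL v+\tfrac k2(v^2)_x .
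\end{gather*}
The substitution $\Phi(x,s,\theta)=s\,u(x,\log s,T-\theta)$ turns \eqref{eq:Phi}
into
\begin{equation}\label{eq:u}
\max\{\cA[u],\,u_x-1\}=0\quad\text{in }Q,\qquad u(x,y,0)=x^+ .
\end{equation}

\subsection{Basic Properties of the Operators}
We quote three textbook results. In the first two, $D\subset Q_\infty$ is open.
\begin{enumerate}
\item[(F1)] \emph{Interior regularity} \cite[Chapters II and IV]{LSU}. Let $w$ be
locally bounded in $D$. If the distribution $\cH w$ is in $L^p_{loc}$ for all
$p<\infty$, then $w\in\cW(D)$, and hence $w\in C^{1+\alpha,(1+\alpha)/2}_{loc}$
for all $\alpha\in(0,1)$. If $\cH w\in C^{l,l/2}_{loc}$ for a noninteger $l>0$,
then $w\in C^{2+l,1+l/2}_{loc}$.
\item[(F2)] \emph{Strong maximum principle} \cite{Nir}. Let $w\ge0$ be a
classical solution of $\cH w+c_1w_x+c_0w=0$ in $D$, with $c_0,c_1$ continuous. If
$w$ vanishes at a point with time coordinate $t_0$, it vanishes on the component
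of $D\cap\{t=t_0\}$ containing that point.
\item[(F3)] \emph{Kakutani--Fan--Glicksberg theorem} \cite{Fan,Gli}. Let
$\mathcal K$ be a nonempty compact convex subset of a locally convex Hausdorff
space. If $\mathcal S$ assigns a nonempty convex subset of $\mathcal K$ to each
point of $\mathcal K$ and has closed graph, then $\xi\in\mathcal S(\xi)$ for some
$\xi\in\mathcal K$.
\end{enumerate}

The fundamental solution of $\cH$ and its volume potential are
\[
\Gamma(x,y,t)=\frac1{2\pi\nu\sigma t}
\exp\Big(-\frac{x^2}{2\nu^2t}-\frac{(y+\gamma t)^2}{2\sigma^2t}\Big),\qquad
V[f](\cdot,t)=\int_0^t\Gamma(\cdot,t-\tau)*f(\cdot,\tau)\,d\tau .
\]
For $t\le T$, Gaussian integration gives
\begin{equation}\label{eq:ker}
\big(\Gamma+|\nabla\Gamma|\big)(\cdot,t)*(1+e^y)\le Ct^{-1/2}(1+e^y).
\end{equation}
Hence, if $f$ is measurable and $|f|\le1+e^y$, then $V[f]$ and $\nabla V[f]$ are
continuous, $\cH V[f]=f$ in distributions, and
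\begin{equation}\label{eq:V}
|V[f]|+|\nabla V[f]|\le C\sqrt t\,(1+e^y).
\end{equation}

\begin{lemma}\label{lem:max}
Let $z\in C(Q)$ and $D=\{z>0\}$. Suppose that $z,q\in W^{2,1}_{2,loc}(D)$,
\[
z+|q|\le C(1+e^y)\quad\text{and}\quad \cL z+(qz)_x\le0\qquad\text{a.e.\ in }D,
\]
and that $z^+(\cdot,t)\to0$ a.e.\ in $\R^2$ as $t\to0$. Then $z\le0$ in $Q$.
\end{lemma}

\begin{proof}
Take a smooth convex $j$ with $j=0$ on $(-\infty,1]$ and $j'=1$ on $[2,\infty)$,
and let $j_\eps(z)=\eps j(z/\eps)$. Then $0\le z^2j_\eps''(z)\le C\eps$. Set
$q=0$ outside $D$. Since $j_\eps(z)$ vanishes near $Q\setminus D$, we have in all
of $Q$
\begin{align*}
\cH[j_\eps(z)]+\big(qzj_\eps'(z)\big)_x
&=j_\eps'(z)\big(\cH z+(qz)_x\big)
+j_\eps''(z)\big(qzz_x-\tfrac{\nu^2}2z_x^2-\tfrac{\sigma^2}2z_y^2\big)\\
&\le\lambda z^++j_\eps''(z)\frac{q^2z^2}{2\nu^2}\le\lambda z^++C\eps q^2 .
\end{align*}
Letting $\eps\to0$ gives $\cL[z^+]+(qz^+)_x\le0$ in distributions. The weight
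$\omega=(x^2+\cosh^2y)^{-2}$ satisfies
\[
|\nabla\omega|+|\nabla^2\omega|+e^y|\omega_x|\le C\omega,\qquad
\iint(1+e^y)^2\omega\,dx\,dy=\frac\pi2\int\frac{(1+e^y)^2}{\cosh^3y}\,dy<\infty,
\]
where the first bound uses $|x|e^y\le x^2+\cosh^2y$. So we may test against
$\omega$, since cutting it off at radius $L$ causes an error $O(1/L)$. Thus
$I(t)=\iint z^+\omega\,dx\,dy$ satisfies $I'\le CI$ in distributions. By
dominated convergence, $I$ is continuous and $I(0+)=0$. Hence $I\equiv0$.
\end{proof}

\begin{corollary}[Comparison Principle]\label{cor:cmp}
Let $v_1,v_2$ be bounded and continuous in $Q$. On $D=\{v_1>v_2\}$, suppose that
they belong to $W^{2,1}_{2,loc}$ and that $\cB[v_1]\le\cB[v_2]$ a.e. If
$(v_1-v_2)^+\to0$ a.e.\ as $t\to0$, then $v_1\le v_2$. The same holds in a
compact box $R\subset Q_\infty$, with the initial condition replaced by
$v_1\le v_2$ on $\partial R$.
\end{corollary}

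\begin{proof}
Apply Lemma \ref{lem:max} with $z=(v_1-v_2)^+$ and $q=\frac k2(v_1+v_2)$. For a
box, enlarge $T$ so that $R\subset Q$, and extend $z$ by zero.
\end{proof}

\section{Existence of the Solution}\label{sec:ex}

Formally, $v=u_x$ solves the obstacle problem
\begin{equation}\label{eq:v}
\max\{\cB[v],\,v-1\}=0\quad\text{in }Q,\qquad v(x,y,0)=\one_{\{x>0\}} .
\end{equation}
Let $\varphi$ be the standard normal distribution function and
$v_0=\varphi\big(x/(\nu\sqrt t)\big)$, so that $\cH v_0=0$. We use the notion of
solution of \cite{CDHL}.

\begin{definition}
A solution of \eqref{eq:v} is a function $v\in L^\infty(Q)\cap\cW(Q)$ that
satisfies the equation a.e.\ and
\begin{equation}\label{eq:ic}
\lim_{t\to0}\ \sup_{x\in\R,\ |y|\le L}|v-v_0|=0\qquad\text{for every }L>0 .
\end{equation}
\end{definition}

\subsection{The Integral Equation}

\begin{lemma}\label{lem:fix}
There is $v\in\cW(Q_\infty)$ with $0\le v\le1$ such that
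\begin{gather}
v=v_0+\lambda V\big[v\one_{\{v<1\}}\big]-\tfrac12\partial_xV[kv^2],
\label{eq:int}\\
\cB[v]=-\lambda\one_{\{v=1\}}\ \text{ a.e.},\qquad
|v-v_0|\le C\sqrt t\,(1+e^y).\label{eq:Bv}
\end{gather}
\end{lemma}

\begin{proof}
The set $\mathcal K=\{(f,g)\in L^\infty(Q_\infty)^2:0\le f,g\le1\}$ is convex,
and it is compact and metrizable in the weak$^*$ topology. For
$(f,g)\in\mathcal K$ put
\[
v=v_0+\lambda V[f]-\tfrac12\partial_xV[kg].
\]
Let $\mathcal S(f,g)$ be the nonempty convex set of all $(F,G)\in\mathcal K$ with
\[
F=v\one_{\{0<v<1\}}\ \text{ a.e.\ on }\{v\ne1\},\qquad
G=\min\{v^+,1\}^2\ \text{ a.e.}
\]
Suppose that $(f_n,g_n)\to(f,g)$ and that
$(F_n,G_n)\in\mathcal S(f_n,g_n)$ converges to $(F,G)$. By \eqref{eq:ker}, the
value of $v-v_0$ at a given point is the pairing of $(f,g)$ with a fixed $L^1$
kernel. Hence the corresponding functions $v_n$ converge to $v$ pointwise. So
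$G_n\to\min\{v^+,1\}^2$ a.e., and $F_n\to v\one_{\{0<v<1\}}$ a.e.\ on
$\{v\ne1\}$. Bounded a.e.\ limits agree with weak$^*$ limits, so
$(F,G)\in\mathcal S(f,g)$. Thus the graph is closed, and (F3) gives a pair
$(f,g)\in\mathcal S(f,g)$.

For this pair, \eqref{eq:V} gives the bound on $v-v_0$. By (F1), $V[f]$ and
$V[kg]$ are in $\cW(Q_\infty)$, so $v_x\in L^p_{loc}$ for all $p<\infty$. The
same holds for $g_x$, because $g$ is a Lipschitz function of $v$. Since
\[
\cH v=\lambda f-\tfrac k2g_x,
\]
(F1) now gives $v\in\cW(Q_\infty)$. The right side vanishes on the open sets
$\{v<0\}$ and $\{v>1\}$. Lemma \ref{lem:max} with $q=0$, applied to $-v$ and to
$v-1$, shows that both sets are empty. Therefore $g=v^2$ and
$\cB[v]=\lambda(f-v)$, with $f=v$ on $\{v<1\}$. Sobolev derivatives vanish a.e.\
on a level set, so on $\{v=1\}$ we have $\cB[v]=-\lambda$ and hence $f=0$ a.e.
\end{proof}

For the rest of this section, $v$ is the function of Lemma \ref{lem:fix}.

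\begin{theorem}\label{thm:v}
The function $v$ is a solution of \eqref{eq:v}. There is a free boundary $h(y,t)$
such that $v=1$ for $x\ge h(y,t)$, while $v<1$ and $v_x>0$ for $x<h(y,t)$.
Moreover,
\begin{equation}\label{eq:bounds}
v\le e^{\lambda t}v_0,\qquad
-\big(\lambda+\tfrac{\nu^2}2\big)t\le h(y,t)\le C(1+e^y).
\end{equation}
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{eq:Bv}. We apply Corollary \ref{cor:cmp}
three times. Each time, the initial condition holds because
$v\to\one_{\{x>0\}}$ for $x\neq0$ as $t\to0$.

\textbf{Step 1.} Let $v_2=v(x+d,y,t)$ with $d>0$. On $\{v>v_2\}$ we have $v_2<1$,
so $\cB[v_2]=0\ge\cB[v]$. Hence $v\le v_2$, that is, $v_x\ge0$. Next,
$\cB[e^{\lambda t}v_0]=ke^{2\lambda t}v_0\,\partial_xv_0\ge0$, so
$v\le e^{\lambda t}v_0\le e^{x+(\lambda+\nu^2/2)t}$. The last inequality comes
from $\one_{\{x>0\}}\le e^x$.

\textbf{Step 2.} For $x>0$ put
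\[
\ell=\log\frac x{1+e^y},\qquad \xi=\eps(\ell-\kappa t),\qquad
\underline v=\sin\big(\min\{\xi^+,\pi/2\}\big),
\]
and put $\underline v=0$ for $x\le0$. On $\{\underline v>0\}$ this function is
locally $C^{1,1}$. There $x>1+e^y$, so $\nabla\ell$, $\nabla^2\ell$ and $k\ell_x$
are bounded independently of $\eps,\kappa>0$. For $0<\xi<\pi/2$,
\[
\cB[\underline v]=\eps\big(\cH\ell+k\ell_x\sin\xi-\kappa\big)\cos\xi
+\Big(\tfrac{\eps^2}2\big(\nu^2\ell_x^2+\sigma^2\ell_y^2\big)-\lambda\Big)\sin\xi
\le0
\]
if $\kappa$ is large and $\eps$ is small. For $\xi>\pi/2$ we have
$\cB[\underline v]=-\lambda$. On $\{\underline v>v\}$ we have $\underline v>0$
and $\cB[v]=0$. Hence $\underline v\le v$, and so $v=1$ for
$x\ge e^{\kappa t+\pi/(2\eps)}(1+e^y)$. With Step 1, this shows that
$h(y,t)=\min\{x:v(x,y,t)=1\}$ exists, that $\{v=1\}=\{x\ge h\}$, and that
\eqref{eq:bounds} holds.

\textbf{Step 3.} In the open set $\{v<1\}$, repeated use of (F1) shows that $v$
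is smooth. There $w=v_x\ge0$ solves $\cH w+kvw_x+(kv_x-\lambda)w=0$. If $w$
vanished at a point $(x,y,t)$ of this set, (F2) would make it vanish on the whole
half-line $(-\infty,h(y,t))\times\{(y,t)\}$. This is impossible, because $v$
rises from $0$ to $1$ along that half-line.
\end{proof}

\subsection{The Classical Solution}
Integration in $x$ will give $\cA[u]=-\lambda(x-h)^+$. So $u$ is classical once
$h$ is H\"older continuous. To prove this we mix a translate of $v$ with the
constant $1$, which is a strict subsolution because $\cB[1]=-\lambda$.

\begin{lemma}\label{lem:h}
On each compact set $E\subset\R\times(0,\infty)$,
\[
|h(y,t)-h(y',t')|\le C(E)\big(|y-y'|+|t-t'|^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Let $R_0=[\inf_Eh,\sup_Eh]\times E$. Take compact boxes $R,R'\subset Q_\infty$
with $R_0\subset\operatorname{int}R$ and $R\subset\operatorname{int}R'$. Write
$\tilde v=v(x,y+\eta,t+\tau)$ and $\delta=|\eta|+|\tau|^{1/2}$. By (F1) there is
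$\Lambda$ such that $|\tilde v-v|\le\Lambda\delta$ and $|\tilde v_x|\le\Lambda$
in $R$ for all small $\delta$. Fix a smooth $\zeta$ with
$0\le\zeta\le\Lambda+2$, $\zeta=0$ on $R_0$ and $\zeta=\Lambda+2$ on
$\partial R$. Set
\[
M=2+\lambda^{-1}\max_R\big\{k\Lambda(\Lambda+4)+|\cL\zeta|+k|\zeta_x|\big\}.
\]
By Theorem \ref{thm:v} and compactness, there is $K>0$ with $Kv_x\ge\Lambda+M$ on
$R'\cap\{v\le1-1/M\}$. Let $\delta$ be so small that $M\delta\le\frac12$ and
$R+(K\delta,0,0)\subset R'$. We claim that
\[
v_1:=\tilde v+M\delta(1-\tilde v)-\delta\zeta\ \le\ v_2:=v(x+K\delta,y,t)
\qquad\text{in }R .
\]

Let $D=R\cap\{v_1>v_2\}$. Where $v_2\le1-1/M$, monotonicity and the choice of $K$
give $v_2\ge v+(\Lambda+M)\delta\ge v_1$. Also
$1-v_1\ge\frac12(1-\tilde v)\ge0$ in $R$. So on $D$ we have
$1-1/M<v_2<v_1\le1$ and $M(1-\tilde v)\le2$. It follows that on $D$
\[
|v_1-\tilde v|\le(\Lambda+2)\delta,\qquad
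0<v_1-v_2\le v_1-v\le(\Lambda+2-\zeta)\delta .
\]
The second estimate shows that $D$ does not meet $\partial R$. The first gives
$|v_1-e^\eta\tilde v|\le(\Lambda+4)\delta$. Since
$\cL\tilde v\le-e^\eta k\tilde v\tilde v_x$, the choice of $M$ yields, a.e.\ on
$D$,
\[
\cB[v_1]\le-\lambda M\delta+(1-M\delta)k\tilde v_x\,(v_1-e^\eta\tilde v)
-\delta(\cL\zeta+kv_1\zeta_x)\le0=\cB[v_2].
\]
Corollary \ref{cor:cmp} proves the claim.

Now let $(y,t)$ and $(y+\eta,t+\tau)$ lie in $E$, and take $x=h(y+\eta,t+\tau)$.
At $(x,y,t)$ we have $v_1=1$, hence $v_2=1$. This means
$h(y,t)\le h(y+\eta,t+\tau)+K\delta$. Exchanging the two points proves the lemma
for small $\delta$. For other $\delta$ it holds because $h$ is bounded on $E$.
\end{proof}

\begin{theorem}\label{thm:u}
The function $u(x,y,t)=\int_{-\infty}^xv(x',y,t)\,dx'$ belongs to
$C(\bar Q)\cap C^{2,1}(Q)$ and solves \eqref{eq:u}. It satisfies
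$u,u_x,u_{xx}\ge0$ and
\begin{equation}\label{eq:ugrowth}
|u-x^+|+|u_y|\le C\sqrt t\,(1+e^y).
\end{equation}
Consequently $\Phi=s\,u(x,\log s,T-\theta)$ is a classical solution of
\eqref{eq:Phi}, continuous up to $\theta=T$, with
\begin{equation}\label{eq:growth}
0\le\Phi_x\le s,\qquad |\Phi_s-\Phi/s|+|\Phi_s-x^+|\le C(1+s).
\end{equation}
\end{theorem}

\begin{proof}
Let $u_0=\int_{-\infty}^xv_0\,dx'=\mathbb E(x+\nu Z_t)^+$. Then $\cH u_0=0$ and
$|u_0-x^+|\le\nu\sqrt t$. By \eqref{eq:bounds}, $0\le u\le e^{\lambda t}u_0$ and
\[
0\le\int_{-\infty}^xv\one_{\{v<1\}}\,dx'=u-(x-h)^+\le u(h,y,t)\le C(1+e^y).
\]
Integrate \eqref{eq:int} over $(-\infty,x)$. Tonelli's theorem applies to the
first potential, and $V[kv^2]\to0$ as $x\to-\infty$ by dominated convergence. We
obtain
\[
u=u_0+V[J],\qquad J=\lambda u-\lambda(x-h)^+-\tfrac k2v^2,\qquad
|J|\le C(1+e^y).
\]
Now \eqref{eq:V} gives \eqref{eq:ugrowth}, and so $u\in C(\bar Q)$ with initial
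value $x^+$. Since $\cH u=J$, (F1) gives $u\in\cW(Q_\infty)$. Together with Lemma
\ref{lem:h}, this shows that $J\in C^{\alpha,\alpha/2}_{loc}$ for $0<\alpha<1$.
By (F1) again, $u\in C^{2+\alpha,1+\alpha/2}_{loc}(Q_\infty)$. The identity
$\cH u=J$ therefore holds pointwise, and it reads
\[
\cA[u]=-\lambda(x-h)^+ .
\]
As $u_x=v\le1$, with equality for $x\ge h$, this proves \eqref{eq:u}. The signs
follow from $v,v_x\ge0$. Finally, \eqref{eq:growth} follows from $\Phi_x=sv$,
$\Phi/s=u$ and $\Phi_s=u+u_y$.
\end{proof}

\begin{remark}\label{rem:corr}
The two corrections to the statements of \cite{CDHL} are as follows.
\begin{enumerate}
\item Theorem 3.10 there asserts $|\Phi_x|+|\Phi_s|\le C(s^n+s^{-n})$ for all
$x$. No solution satisfies this, because $\Phi_s(x,s,T)=x^+$. The quantities
estimated in its proof are $\Phi_x$ and $u_y=\Phi_s-\Phi/s$, and
\eqref{eq:growth} gives those bounds with $n=1$. The condition is used in the
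verification theorem of \cite{CDHL} to make $\Phi_x$ and $S\Phi_s$ square
integrable along controlled paths. Our bound does this too, since
$X_\theta^+\le|x|+\nu|Z_\theta-Z_t|$ for every control started from $X_t=x$.
\item Theorem 4.2 there asks for $v_x>0$ in all of $Q$. However, $v_x=0$ on the
nonempty set $\{v=1\}$. Theorem \ref{thm:v} gives $v_x>0$ everywhere else, and
Theorem \ref{thm:uv} needs no sign condition.
\end{enumerate}
\end{remark}

\begin{remark}
For $\eta>0$, the function $\tilde v=v(x,y+\eta,t)\le1$ satisfies
$\cB[\tilde v]\le(1-e^\eta)k\tilde v\tilde v_x\le0$. Corollary \ref{cor:cmp}
gives $\tilde v\le v$. So the purchase threshold $h$ is nondecreasing in the
price, as remarked in \cite{CDHL}.
\end{remark}

\section{Uniqueness for the Variational Inequalities}\label{sec:un}

\begin{theorem}[Uniqueness of $v$]\label{thm:uv}
Let $p>4$. Exactly one function $v\in L^\infty(Q)\cap W^{2,1}_{p,loc}(Q)$
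satisfies $\max\{\cB[v],v-1\}=0$ a.e.\ in $Q$ and the initial condition
\eqref{eq:ic}.
\end{theorem}

\begin{proof}
Theorem \ref{thm:v} gives one such function. Any two, $v_1$ and $v_2$, are
continuous by Sobolev embedding. On $\{v_1>v_2\}$ we have $v_2<1$, so
$\cB[v_2]=0\ge\cB[v_1]$. Corollary \ref{cor:cmp} gives $v_1\le v_2$, and the
reverse inequality follows by symmetry.
\end{proof}

The class in the next theorem contains that of \cite[Theorem 4.3]{CDHL}, where
convexity in $x$ is also required.

\begin{theorem}[Uniqueness of $u$]\label{thm:uu}
Problem \eqref{eq:u} has exactly one solution $u\in C(\bar Q)\cap C^{2,1}(Q)$
such that $u_x\ge0$ and $0\le u\le C(1+e^{ny})(1+|x|)$ for some $C,n>0$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:u} gives one such solution. Let $u_1,u_2$ be two of them; we may
take the same $C$ and $n$ for both. The operator
$\cA^+[w]=\cL w+\frac k2\big((w_x)^+\big)^2$ is convex in $w$ and agrees with
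$\cA$ on $u_1$ and $u_2$. Put
\[
\psi=e^{\kappa(t-T)}\big(e^x-x+\cosh((n+1)y)\big),\qquad\kappa>0 .
\]
Then $-\psi_x<e^{\kappa(t-T)}\le1$, so
$\frac k2\big((-\psi_x)^+\big)^2\le\psi/m$. Also
$\psi_{xx}+\psi_{yy}+|\psi_y|\le C\psi$ with $C$ independent of $\kappa$. Hence
$\cA^+[-\psi]<0$ for large $\kappa$. For $0<\eps<1$, the convex combination
$w=(1-\eps)u_1-\eps\psi$ therefore satisfies
\[
\cA^+[w]<0,\qquad w_x<1\qquad\text{in }Q .
\]
At $t=0$ we have $w<u_2$. Since $0\le\partial_xu_1\le1$, we have
$u_1\le C(1+e^{ny})+x^+$. So $w-u_2\to-\infty$ as $|x|+|y|\to\infty$, uniformly
in $t$.

If $w>u_2$ somewhere, then $e^{-\lambda t}(w-u_2)$ attains its maximum at a point
of $Q$. There $w_x=\partial_xu_2$ and $\cL w\ge\cL u_2$. This gives
$\partial_xu_2<1$ and $\cA[u_2]\le\cA^+[w]<0$, contrary to \eqref{eq:u}. Thus
$w\le u_2$. Letting $\eps\to0$ gives $u_1\le u_2$, and symmetry completes the
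proof.
\end{proof}

\section{Concluding remarks}
For positive constant coefficients with $\mu>r$, we have recovered the existence
and uniqueness theorems of \cite{CDHL}, with the corrections in Remark
\ref{rem:corr}. No approximating problem is solved and no theory of obstacle
problems is quoted. The proof also gives a rate in the initial condition and
local H\"older continuity of the free boundary. It removes the hypothesis on
$v_x=u_{xx}$ from both uniqueness theorems. We have treated only the differential
equations. The verification theorem of \cite{CDHL}, which identifies $\Phi$ with
the minimal cost provided a suitable reflecting control exists, is a separate
statement that we have not revisited.

\begin{thebibliography}{99}\small

\bibitem{Alt} H.~W. Alt, \emph{The fluid flow through porous media. Regularity of
the free surface}, Manuscripta Math., 21 (1977), pp.~255--272.

\bibitem{Caf} L.~A. Caffarelli, \emph{The obstacle problem revisited},
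J. Fourier Anal. Appl., 4 (1998), pp.~383--402.

\bibitem{CD} R. Carmona and F. Delarue, \emph{Singular FBSDEs and scalar
conservation laws driven by diffusion processes}, Probab. Theory Related Fields,
157 (2013), pp.~333--388.

\bibitem{CFH} R. Carmona, M. Fehr, and J. Hinz, \emph{Optimal stochastic control
and carbon price formation}, SIAM J. Control Optim., 48 (2009), pp.~2168--2190.

\bibitem{Chang} K.-C. Chang, \emph{The obstacle problem and partial differential
equations with discontinuous nonlinearities}, Comm. Pure Appl. Math., 33 (1980),
pp.~117--146.

\bibitem{CDHL} X. Chen, Y. Dong, W. Huang, and J. Liang, \emph{Optimal carbon
emission control with allowances purchasing}, arXiv:2407.08477, July 2024.

\bibitem{CQ} X. Chen and S. Qian, \emph{Regularity of concave singular control
value functions}, arXiv:2609.23028, 2026.

\bibitem{DY} M. Dai and F. Yi, \emph{Finite-horizon optimal investment with
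transaction costs: A parabolic double obstacle problem}, J. Differential
Equations, 246 (2009), pp.~1445--1469.

\bibitem{Fan} K. Fan, \emph{Fixed-point and minimax theorems in locally convex
topological linear spaces}, Proc. Natl. Acad. Sci. USA, 38 (1952), pp.~121--126.

\bibitem{Gli} I.~L. Glicksberg, \emph{A further generalization of the Kakutani
fixed point theorem, with application to Nash equilibrium points}, Proc. Amer.
Math. Soc., 3 (1952), pp.~170--174.

\bibitem{IL} H. Ishii and P.-L. Lions, \emph{Viscosity solutions of fully
nonlinear second-order elliptic partial differential equations}, J. Differential
Equations, 83 (1990), pp.~26--78.

\bibitem{Kato} T. Kato, \emph{Schr\"odinger operators with singular potentials},
Israel J. Math., 13 (1972), pp.~135--148.

\bibitem{Kruzkov} S.~N. Kru\v zkov, \emph{First order quasilinear equations in
several independent variables}, Math. USSR-Sb., 10 (1970), pp.~217--243.

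\bibitem{LSU} O.~A. Lady\v zenskaja, V.~A. Solonnikov, and N.~N. Ural'ceva,
\emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc.,
Providence, RI, 1968.

\bibitem{Nir} L. Nirenberg, \emph{A strong maximum principle for parabolic
equations}, Comm. Pure Appl. Math., 6 (1953), pp.~167--177.

\bibitem{Rubin} J.~D. Rubin, \emph{A model of intertemporal emission trading,
banking, and borrowing}, J. Environ. Econom. Management, 31 (1996),
pp.~269--286.

\bibitem{SS} H.~M. Soner and S.~E. Shreve, \emph{A free boundary problem related
to singular stochastic control: The parabolic case}, Comm. Partial Differential
Equations, 16 (1991), pp.~373--424.

\end{thebibliography}
\end{document}
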